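# CHANCE-CONSTRAINED LINEAR PROGRAMMING WITH SAMPLE-CENTERED SPHERES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Allen and Braswell approximate a linear chance constraint by enforcing it on a ball with a preassigned center and a radius taken from a sample. They suggest the sample mean as a better center. With that choice the ball is no longer a tolerance region, and in high dimension its coverage can be arbitrarily close to zero. This report shows that the constraint set nevertheless remains valid for every distribution, with a sample size independent of the dimension. The sample is not split and the radius is not enlarged.

Let $V$ be the largest probability of a half-space missing the ball that is centered at the mean of $N$ independent observations and passes through the farthest one. Over all dimensions and distributions, the worst-case expectation of $V$ is $(1+o(1))(\ln N)/N$ for each fixed $p$-norm with $1<p<\infty$. It equals $1$ for $p=1$ and $p=\infty$.

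For Euclidean balls we give explicit sample sizes and allow outlying observations to be cut off. The smallest enclosing ball has the same rate up to a constant. Finally, symmetric center rules that are $\lambda$-Lipschitz in each observation have uniformly vanishing risk if and only if $\lambda<1/2$.

## CHAPTER I

## INTRODUCTION

A linear program with one random row of coefficients may be posed as

$$\text{maximize } c\cdot x\quad\text{subject to}\quad \Pr[A\cdot x\le 1]\ge\alpha,\quad x\ge 0. \tag{1.1}$$

The distribution $P$ of $A\in\mathbb R^n$ is unknown, and an independent sample $A_1,\dots,A_N$ from it is available. We seek a convex set all of whose points are feasible for (1.1), with confidence $\beta$. Throughout, $\varepsilon=1-\alpha$ and $\delta=1-\beta$ lie in $(0,1)$.

### The Spherical Constraint Set

Allen and Braswell [1], in work later published with Rao [2], fix a vector $d$ and put $\rho=\max_i|A_i-d|$. Requiring $a\cdot x\le1$ on the ball with center $d$ and radius $\rho$ gives

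$$S_S=\{x\ge0:\ d\cdot x+\rho|x|\le1\}. \tag{1.2}$$

The ball is a tolerance region in the sense of Wilks [3] and Tukey [4]. Hence $S_S$ is feasible with confidence $\beta$ as soon as

$$N\ln(1/\alpha)\ge\ln(1/\delta), \tag{1.3}$$

whatever the dimension.

The shape of $S_S$ depends on $d$. The concluding chapter of [1] leaves the choice of $d$ open and points to the sample mean. The supporting experiment, however, used the true mean, and the proof requires $d$ to be fixed before sampling.

### Earlier Work

Three approaches give guarantees for a region fitted to data.

1. *Splitting the sample.* Hong, Huang and Lam [5] fit the center and shape on one part of the data and the radius on another. Condition (1.3) then applies to the second part.

2. *Paying for complexity.* The $\varepsilon$-net theorem [6] applies to any region containing the sample, but its sample size grows linearly with $n$. The same is true of the scenario bound of Campi and Garatti [7]. Its refinements, most recently by Calafiore [8], use the number of observations that determine the solution. For the sample mean or the smallest enclosing ball, that number can be $N$.

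3. *Allowing a margin.* Shawe-Taylor and Cristianini [9, Chapters 5 and 7] give dimension-free bounds for these two balls, assuming bounded support and enlarging the radius. Liang and Barber [10] treat inflated prediction sets built by stable algorithms. Alon, Hanneke, Moran and Waknine [11] obtain optimal dimension-free nets for half-spaces, again for bounded data and with a positive margin.

It is known that a region can yield feasible solutions without having high coverage [12,13]. We know of no dimension-free guarantee, however, for an unenlarged ball whose center and radius come from the same sample.

### Motivation and Objective of this Research

We ask whether $S_S$ survives the substitution of the sample mean for $d$, given that the tolerance region does not. The difficulty is that the optimizer selects $x$ after seeing the sample, so all directions must be safe at once.

The answer is yes, and the price can be identified. For $\alpha\ge16/17$ and $\beta\ge3/4$, the worst-case requirement (1.3) becomes

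$$N\ln(1/\alpha)\ge L+O(\ln L),\qquad L=\ln\frac1{\varepsilon\delta},$$

and the leading term $L$ is necessary. Chapter II reduces the question to a counting problem. Chapter III solves that problem and derives sample sizes. Chapter IV treats other shapes and other centers.

## CHAPTER II

## THEORY OF EXPOSED SETS

### Definition of the Risk

A *center rule* is a symmetric Borel function $d=d(A_1,\dots,A_N)$ with values in $\mathbb R^n$. Fix $1\le p\le\infty$ and a number of cuts $m$, where $1\le m\le N$. Let $\rho$ be the $m$-th largest of the distances $\|A_i-d\|_p$, and put

$$T=\{a:\|a-d\|_p\le\rho\}.$$

At most $m-1$ observations lie outside $T$. We write $|\cdot|$ for the Euclidean norm.

**Definition.** The *risk* of $T$ is

$$V=\sup\{P(H):\ H\text{ is an open half-space disjoint from }T\}.$$

The risk is a lower semicontinuous function of $(d,\rho)$, so it is a random variable. If $V\le\varepsilon$, then every linear inequality that holds on $T$ holds for $A$ with probability at least $\alpha$. For $p=2$, in particular, all of $S_S$ is feasible for (1.1). A random right-hand side can be included as one more coordinate of $A$.

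**Definition.** A center rule is *$\lambda$-stable* if replacing one observation $a$ by any $a'$ moves the center by at most $\lambda|a-a'|$.

The sample mean is $(1/N)$-stable, as is its projection onto a fixed closed convex set. The coordinatewise mean trimmed by $r$ values at each end is $1/(N-2r)$-stable.

The lower bounds use the following coupon-collector estimate. Suppose $n$ atoms each have probability $q$, and let $Z$ count those not observed. With $\mu=EZ=n(1-q)^N$, we have $EZ^2\le\mu+\mu^2$, and therefore

$$\Pr[Z>0]\ge\frac{\mu}{1+\mu}. \tag{2.1}$$

**Example 2.1**

Let $P$ be uniform on the unit vectors $e_1,\dots,e_n$, let $p<\infty$, and let $d$ be the sample mean. The quantity

$$\|e_j-d\|_p^p=\|d\|_p^p+(1-d_j)^p-d_j^p$$

is strictly decreasing in $d_j$. Hence every unobserved vertex lies outside $T$, and $P(T)\le N/n$. No dimension-free sample size makes $T$ a tolerance region.

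Moreover, $V\ge1/n$ whenever some vertex is unobserved. For fixed $\gamma>0$ and $n=\lceil(1+\gamma)N/\ln N\rceil$, we have $\mu\to\infty$ in (2.1). Thus

$$\sup_{n,P}EV\ge(1-o(1))\frac{\ln N}{N}. \tag{2.2}$$

The same conclusions hold for the smallest enclosing Euclidean ball, whose center here is the average of the distinct observed vertices.

### Exposed Sets

For the rest of this chapter let $p<\infty$. Fix $k\ge1$ and points $a_1,\dots,a_{N+k}$, not necessarily distinct. For a set $I$ of $k$ indices, let $d_I,\rho_I,T_I$ be computed from the $N$ points whose indices are *not* in $I$. Put

$$\pi_I(a)=\|a-d_I\|_p^p-\rho_I^p,$$

so that $T_I=\{\pi_I\le0\}$.

**Definition.** The set $I$ is *exposed* if the convex hull of $\{a_i:i\in I\}$ is disjoint from $T_I$.

The first lemma adapts the familiar device of computing moments by adjoining further observations [7,14].

**Lemma 2.1**

*If no configuration of $N+k$ points has more than $C$ exposed sets, then $EV^k\le C\big/\binom{N+k}{k}$ for every $P$.*

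**Proof**

Draw $k$ further observations and condition on the first $N$. For any half-space $H$ missing $T$, the new observations all fall in $H$ with probability $P(H)^k$. In that event their index set is exposed. So this index set is exposed with probability at least $EV^k$. By symmetry, the same is true of each of the $\binom{N+k}{k}$ index sets. ∎

### Anchors and Pivots

The *anchor* of an exposed set $I$ is the index $z\in I$ that minimizes $\pi_I(a_z)$, with ties resolved by the least index. For $i\in I$, the function $\pi_I$ is positive at the midpoint of $a_i$ and $a_z$. Consequently

$$\pi_I(a_i)>\tfrac12\pi_I(a_i)+\tfrac12\pi_I(a_z)-\pi_I\!\left(\tfrac{a_i+a_z}{2}\right). \tag{2.3}$$

For $p=2$ this reads

$$\pi_I(a_i)>\tfrac14|a_i-a_z|^2. \tag{2.4}$$

Thus the curvature of the ball supplies a margin, on the scale of the distance to the anchor. This takes the place of an enlarged radius. For $p=2$ we also have the identity

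$$(\pi_I-\pi_J)(a)-(\pi_I-\pi_J)(b)=2(d_J-d_I)\cdot(a-b). \tag{2.5}$$

For a family $\mathcal G$ of exposed sets, let $U(\mathcal G)$ consist of the indices that belong to some, but not all, of its members.

**Definition.** An index $i\in U(\mathcal G)$ is a *pivot* of $\mathcal G$ if

$$(\pi_I-\pi_J)(a_i)-(\pi_I-\pi_J)(a_j)<\pi_I(a_i) \tag{2.6}$$

for all $I,J\in\mathcal G$ with $i\in I\setminus J$ and all $j\in U(\mathcal G)$.

**Lemma 2.2**

*Suppose every family of two or more exposed sets with a common anchor has a pivot. Then at most $\binom{k+m-2}{k-1}$ exposed sets have any given anchor.*

**Proof**

Let $\mathcal G$ be a family with a common anchor and write $U=U(\mathcal G)$. All members of $\mathcal G$ have the same number of indices in $U$. Say that $\mathcal G$ has *type* $(s,h)$, where $s,h\ge0$, if

- this common number is at most $s$, and
- for each $I\in\mathcal G$, at most $h$ indices $j\in U\setminus I$ have $a_j\notin T_I$.

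Every such family has type $(k-1,m-1)$. It suffices to show, by induction on $|\mathcal G|$, that type $(s,h)$ implies $|\mathcal G|\le\binom{s+h}{s}$.

This is clear when $|\mathcal G|\le1$. Otherwise take a pivot $i$. Divide $\mathcal G$ into $\mathcal G_1$, whose members contain $i$, and $\mathcal G_0$, whose members do not. Both are nonempty, and both $U(\mathcal G_1)$ and $U(\mathcal G_0)$ lie in $U\setminus\{i\}$. The family $\mathcal G_1$ has type $(s-1,h)$.

We claim that for each $J\in\mathcal G_0$, at most $h-1$ indices $j\in U\setminus(J\cup\{i\})$ have $a_j\notin T_J$. This is immediate if $a_i\notin T_J$. Suppose instead that $a_i\in T_J$, and take any $I\in\mathcal G_1$. By (2.6),

$$\pi_I(a_j)-\pi_J(a_j)>-\pi_J(a_i)\ge0\qquad(j\in U).$$

So every point indexed by $U$ that lies outside $T_J$ also lies outside $T_I$. The point $a_i$ lies outside $T_I$ but inside $T_J$. Therefore

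$$\#\{j\in U:a_j\notin T_J\}\le\#\{j\in U:a_j\notin T_I\}-1\le|I\cap U|+h-1.$$

The left side counts all indices of $J\cap U$, and $|J\cap U|=|I\cap U|$. The claim follows.

Hence $h\ge1$, and $\mathcal G_0$ has type $(s,h-1)$. By induction,

$$|\mathcal G|\le\binom{s-1+h}{s-1}+\binom{s+h-1}{s}=\binom{s+h}{s}.\qquad∎$$

### The Case of One Cut

**Lemma 2.3**

*Let $p=2$ and $m=1$. Let $I\ne J$ be exposed, and put $D=|d_I-d_J|$. For all $i\in I\setminus J$ and $j\in J\setminus I$,*

$$\pi_I(a_i)+\pi_J(a_j)\le2D\,|a_i-a_j|. \tag{2.7}$$

*Suppose also that $I$ and $J$ have the same anchor. Put $s=\max_{i\in I\setminus J}\pi_I(a_i)$ and $t=\max_{j\in J\setminus I}\pi_J(a_j)$. Then, for all such $i$ and $j$,*

$$s+t<32D^2\qquad\text{and}\qquad|a_i-a_j|<16D. \tag{2.8}$$

**Proof**

Since $m=1$, we have $\pi_J(a_i)\le0$ and $\pi_I(a_j)\le0$. Now (2.5) gives (2.7).

If the anchors agree, (2.4) and the triangle inequality give

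$$|a_i-a_j|<2\sqrt s+2\sqrt t\le\sqrt{8(s+t)}.$$

Apply (2.7) to the indices attaining $s$ and $t$. Since $s+t>0$, it follows that $D>0$ and $s+t<2D\sqrt{8(s+t)}$. This is the first part of (2.8). Substituting it in the last display gives the second. ∎

## CHAPTER III

## CONSTRAINT SETS WITH ESTIMATED CENTERS

### The Moment Inequality

Let $W$ have the beta distribution $B(m,N-m+1)$. This is the distribution of the probability removed by $m$ cuts when the center is preassigned and the distances are continuously distributed [3,4]. The next theorem compares $V$ with $W$.

**Theorem 3.1**

*For every dimension $n$ and distribution $P$,*

$$EV^k\le k\,EW^{k-1}=k\prod_{i=0}^{k-2}\frac{m+i}{N+1+i} \tag{3.1}$$

*for each integer $k\ge1$ in any of the following cases.*

*(a) $p=2$, the center rule is $\lambda$-stable, and $32\lambda(k-1)\le1$.*

*(b) $p=2$, $m=1$, the center rule is $\lambda$-stable, and $16\lambda(k-1)\le1$.*

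*(c) $1<p<\infty$, the center is the sample mean, and $k-1\le c_pN$, where $c_p>0$ depends only on $p$.*

**Proof**

It suffices to show that each anchor belongs to at most $\binom{k+m-2}{k-1}$ exposed sets as their anchor. There are $N+k$ possible anchors, so Lemma 2.1 then gives

$$EV^k\le\frac{(N+k)\binom{k+m-2}{k-1}}{\binom{N+k}{k}}=\frac{k\binom{k+m-2}{k-1}}{\binom{N+k-1}{k-1}},$$

which is (3.1).

(a) Let $\mathcal G$ have two or more members and common anchor $z$. Choose $i\in U(\mathcal G)$ to maximize $r=|a_i-a_z|$. For $I,J\in\mathcal G$, the samples defining $d_I$ and $d_J$ differ by at most $k-1$ replacements. Each replacement exchanges two points indexed by $U(\mathcal G)$, which are at most $2r$ apart. Thus

$$|d_I-d_J|\le2\lambda(k-1)r\le r/16.$$

By (2.5), the left side of (2.6) is at most $2(r/16)(2r)=r^2/4$. By (2.4), this is less than $\pi_I(a_i)$ whenever $i\in I$. Hence $i$ is a pivot, and Lemma 2.2 applies.

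(b) Suppose two distinct exposed sets $I,J$ have the same anchor. Take maxima over $i\in I\setminus J$ and $j\in J\setminus I$. Stability and (2.8) give

$$D\le\lambda(k-1)\max|a_i-a_j|\le\tfrac1{16}\max|a_i-a_j|<D,$$

a contradiction. So distinct exposed sets have distinct anchors.

(c) A pivot is constructed in the Appendix. ∎

### The Required Sample Size

**Theorem 3.2**

*Let $p=2$ and $m=1$, and let $d$ be the sample mean. Suppose $\varepsilon\le1/17$ and $\delta\le1/4$, and put $L=\ln(1/(\varepsilon\delta))$.*

*(Sufficient) If*

$$N\ln(1/\alpha)\ge L+\tfrac32\ln L+4,$$

*then $\Pr[V\le\varepsilon]\ge\beta$ for every $n$ and $P$. In particular, all of $S_S$ is feasible for (1.1) with confidence $\beta$.*

*(Necessary) If $N\ln(1/\alpha)<L-3$, then for some $n$ and $P$ the set $S_S$ contains an infeasible point with probability greater than $\delta$.*

**Proof**

(Sufficient)

Put $t=N\ln(1/\alpha)$. Then $\alpha t\le N\epsilon\le t$, so $N\varepsilon\ge1$. Let $j=\lfloor N\varepsilon/\alpha\rfloor$, which is at most $N/16$. Theorem 3.1(b), with $k=j+1$, and Markov's inequality give

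$$\Pr[V>\varepsilon]\le\frac{j+1}{\varepsilon^{j+1}\binom{N+j}{j}}=\frac{(j+1)\alpha^{N+1}}{\varepsilon f_j},\qquad f_j=\binom{N+j}{j}\varepsilon^j\alpha^{N+1}. \tag{3.2}$$

The numbers $f_0,f_1,\dots$ form a negative binomial distribution with variance $\sigma^2=(N+1)\varepsilon/\alpha^2$. Since $f_i/f_{i-1}=(N+i)\varepsilon/i$, our $j$ is a mode.

Adding an independent uniform variable on $[0,1]$ produces a density bounded by $f_j$, with variance $\sigma^2+1/12$. Any density bounded by $f_j$ has variance at least $1/(12f_j^2)$. Hence

$$\frac{\alpha}{f_j}\le\sqrt{\alpha^2+12(N+1)\varepsilon}\le\sqrt{14N\varepsilon}.$$

Also $j+1\le\frac{33}{16}N\varepsilon$. Substituting in (3.2),

$$\Pr[V>\varepsilon]\le\frac8\varepsilon(N\varepsilon)^{3/2}\alpha^N\le\frac8\varepsilon\,t^{3/2}e^{-t}.$$

The right side decreases for $t\ge3/2$. Since $L>4$, the value $t_0=L+\frac32\ln L+4$ is at most $3L$. At $t_0$ the right side is therefore at most $8\cdot3^{3/2}e^{-4}\delta<\delta$.

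(Necessary)

Take $n=\lceil1/(2\varepsilon)\rceil-1$, so that $1/(4\varepsilon)\le n<1/(2\varepsilon)$. The hypothesis gives $n\alpha^N>4\delta$. Choose $q>\varepsilon$ so close to $\varepsilon$ that

$$nq\le\tfrac12,\qquad\mu=n(1-q)^N>4\delta.$$

Let $P$ give probability $q$ to each point $b_i=(1,\dots,1)+e_i$, and the remaining probability to the origin. Let $N_i$ count the observations of $b_i$, and put $R=\sum_iN_i$.

We have $\Pr[R\le N/2]\ge1/2$. Given $R$, the probability that some $b_j$ is unobserved is nonincreasing in $R$. By (2.1), the event that $R\le N/2$ and some $b_j$ is unobserved has probability at least $\mu/(2+2\mu)>\delta$.

On this event $d_i=(R+N_i)/N\le1$ for all $i$, and

$$|b_i-d|^2-|d|^2=n+3-\frac{2(n+2)R+2N_i}{N}.$$

For the unobserved $b_j$, this quantity is positive and exceeds its value at every observed $b_i$. So $b_j$ is farther from $d$ than any observation. The vector $u=b_j-d$ therefore satisfies $u\ge0$ and $|u|>\rho$. Thus

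$$u\cdot b_j>u\cdot d+\rho|u|\ge0.$$

Choose $\tau$ strictly between $u\cdot d+\rho|u|$ and $u\cdot b_j$. Then $x=u/\tau$ belongs to $S_S$, while $\Pr[A\cdot x>1]\ge q>\varepsilon$. ∎

**Example 3.1**

The first inequality in (3.2) holds for any $\varepsilon$ and any integer $0\le j\le N/16$. Taking $j=6$ and $j=9$, respectively, gives the two rows of Table 3.1.

*Table 3.1. Sample sizes sufficient in every dimension, with one cut*

| $\alpha$ | $\beta$ | Preassigned center | Sample mean | Bound (3.2) |
|---|---|---|---|---|
| .90 | .95 | 29 | 97 | .0490 |
| .95 | .95 | 59 | 204 | .0489 |

For comparison, at $\alpha=\beta=.95$ the scenario bound calls for 1,237 observations with 50 variables and 2,331 with 100 variables [5, Table 1]. That bound applies to a less restrictive program, so the comparison concerns sample size only.

### Expanding the Set by Additional Cuts

When $N$ is large, the radius may be reduced almost to the empirical $\alpha$-quantile of the distances. The cut observations still contribute to the mean.

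**Theorem 3.3**

*Let $p=2$ and let $d$ be the sample mean. Put $j=\big\lceil\sqrt{2N\varepsilon\ln(N/\delta)}\,\big\rceil$. If $j\le N/32$ and $1\le m\le N\varepsilon-j$, then $\Pr[V\le\varepsilon]\ge\beta$ for every $n$ and $P$.*

**Proof**

Apply Theorem 3.1(a) with $k=j+1$. Since $j+1\le N\varepsilon$,

$$\Pr[V>\varepsilon]\le\frac{j+1}{\varepsilon}\prod_{i=0}^{j-1}\frac{m+i}{N\varepsilon}\le N\prod_{i=0}^{j-1}\Big(1-\frac{j-i}{N\varepsilon}\Big)\le Ne^{-j^2/(2N\varepsilon)}\le\delta.\qquad∎$$

For any fixed $\alpha$ and $\beta$, a fraction $\varepsilon-O(\sqrt{(\ln N)/N})$ of the sample may thus be cut off, uniformly in the dimension.

## CHAPTER IV

## OTHER SHAPES AND OTHER CENTERS

Throughout this chapter $m=1$.

### The Choice of Norm

The cases $p=1$ and $p=\infty$ are attractive because they lead to linear programs. They are exactly the cases that fail.

**Theorem 4.1**

*Let $d$ be the sample mean. For fixed $1<p<\infty$,*

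$$\sup_{n,P}EV=(1+o(1))\frac{\ln N}{N}\qquad(N\to\infty).$$

*For $p=1$ and $p=\infty$, the supremum equals $1$ for every $N$.*

**Proof**

Let $1<p<\infty$ and $k=\lceil\ln N\rceil$. For large $N$, Theorem 3.1(c) gives $EV^k\le k!\,N^{1-k}$. By Jensen's inequality and Stirling's formula,

$$EV\le\frac{(k!)^{1/k}N^{1/k}}{N}\le(1+o(1))\frac{\ln N}{N}.$$

The matching lower bound is (2.2).

For $p=1$, use the distribution of Example 2.1 with $n>N$. Here $\rho\le2-2/N$. Every convex combination of unobserved vertices is at distance $2$ from $d$. Their convex hull can thus be strictly separated from $T$, and $V\ge1-N/n$. Let $n\to\infty$.

For $p=\infty$, let the coordinates of $A$ be independent, each equal to $1$ with probability $q<1$ and to $0$ otherwise. Then $\rho\le1-1/N$. As $n\to\infty$, with probability tending to one some coordinate is $0$ in every observation. That coordinate is at most $1-1/N$ throughout $T$, so $V\ge q$. Let $q\to1$. ∎

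### The Stability Threshold

The sample mean becomes more stable as $N$ grows. Much less is needed for the risk to vanish.

**Theorem 4.2**

*Let $p=2$.*

*(a) If $0\le\lambda<1/2$ and $k=\lceil4/(1-2\lambda)\rceil$, then every $\lambda$-stable rule satisfies, for every $n$ and $P$,*

$$EV^k\le\frac{k^2}{2(N+1)}.$$

*(b) For every $N$, there is a $\tfrac12$-stable rule with $\sup_{n,P}EV=1$.*

**Proof**

(a) Put $\theta=(1-1/k)^2$, so that $\theta-2\lambda\ge2/k$. Write $\bar a_I$ for the average of the points indexed by $I$. If $I$ is exposed, then

$$0<\pi_I(\bar a_I)=\frac1k\sum_{i\in I}\big(\pi_I(a_i)-|a_i-\bar a_I|^2\big).$$

Hence some $i\in I$ satisfies

$$\pi_I(a_i)>|a_i-\bar a_I|^2=\theta|a_i-\bar a_K|^2,\qquad K=I\setminus\{i\}.$$

Assign $I$ to one such $K$.

Suppose $r\ge2$ exposed sets $K\cup\{i\}$ are assigned to the same $K$, and put $y_i=a_i-\bar a_K$. The samples defining any two of their centers differ by one replacement. Stability and (2.7) give

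$$\theta\big(|y_i|^2+|y_j|^2\big)<2\lambda|y_i-y_j|^2\qquad(i\ne j).$$

Summing over unordered pairs,

$$\theta(r-1)\sum_i|y_i|^2<2\lambda\Big(r\sum_i|y_i|^2-\Big|\sum_iy_i\Big|^2\Big)\le2\lambda r\sum_i|y_i|^2.$$

Thus $r(\theta-2\lambda)<\theta<1$, and $r<k/2$. Since $k\ge4$, the bound $r\le k/2$ also holds when $r\le1$. There are therefore at most $\frac k2\binom{N+k}{k-1}$ exposed sets. Lemma 2.1 gives the result.

(b) Take $d=\frac12\sum_iA_i$ and the distribution of Example 2.1 with $n>N$. An observed vertex $e_j$ has $d_j\ge1/2$, so $|e_j-d|\le|d|$. Hence $\rho\le|d|$.

Any convex combination $a$ of unobserved vertices has $|a-d|^2=|a|^2+|d|^2>\rho^2$. Strict separation gives $V\ge1-N/n$. ∎

### The Smallest Enclosing Sphere

Another natural choice of $d$ is the point that minimizes $\rho$. Its analysis uses convex weights in place of stability.

**Theorem 4.3**

*Let $T$ be the smallest Euclidean ball containing the sample. For every $n$, $P$ and integer $k\ge1$,*

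$$EV^k\le k!\,(32/N)^{k-1},\qquad\Pr[V>\varepsilon]\le\frac2\varepsilon\,e^{-N\varepsilon/128}.$$

*As $N\to\infty$, $\sup_{n,P}EV$ lies between $(1-o(1))(\ln N)/N$ and $(32+o(1))(\ln N)/N$.*

**Proof**

The center of a smallest enclosing ball is a convex combination of the enclosed points that lie on its boundary. Write $d_I=\sum_{j\notin I}w^I_ja_j$ accordingly, and put $w^I(J)=\sum_{j\in J\setminus I}w^I_j$.

Let $I\ne J$ be exposed sets with the same anchor, and let $D,s,t$ be as in Lemma 2.3. Expanding about $d_I$ gives

$$\sum_{j\notin I}w_j^I\pi_J(a_j)=\rho_I^2+D^2-\rho_J^2.$$

Terms with $j\notin J$ are nonpositive, so the left side is at most $t\,w^I(J)$. Adding the corresponding inequality with $I$ and $J$ interchanged, and using (2.8), we obtain

$$2D^2\le t\,w^I(J)+s\,w^J(I)\le32D^2\big(w^I(J)+w^J(I)\big).$$

Since $D>0$, it follows that $w^I(J)+w^J(I)\ge1/16$.

Now consider a family of $G\ge2$ exposed sets with a common anchor, and let $G_j$ of them contain the index $j$. Summing over pairs shows that some member $I$ satisfies

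$$\sum_{j\notin I}w^I_jG_j=\sum_{J\ne I}w^I(J)\ge\frac{G-1}{32}.$$

The inequality is in fact strict. Indeed, $s+t<32D^2$ and $2D^2\le(s+t)(w^I(J)+w^J(I))$ give $w^I(J)+w^J(I)>1/16$ for every pair. So some $j\notin I$ has $32G_j>G-1$, and hence $G_j\ge G/32$.

Pass to the members containing $j$. Their common intersection is strictly larger than before. The intersection initially contains the anchor, so after at most $k-1$ such steps a single set remains. Therefore $G\le32^{k-1}$. Lemma 2.1 now gives

$$EV^k\le\frac{(N+k)\,32^{k-1}}{\binom{N+k}{k}}\le k!\,(32/N)^{k-1}.$$

Summing the exponential series yields $E[e^{NV/64}-1]\le N/32$. With $u=N\varepsilon/64$, Markov's inequality gives

$$\Pr[V>\varepsilon]\le\frac2\varepsilon\cdot\frac{u}{e^u-1}\le\frac2\varepsilon e^{-u/2}.$$

The upper bound on $EV$ follows by taking $k=\lceil\ln N\rceil$, as in Theorem 4.1. The lower bound is (2.2). ∎

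## CHAPTER V

## CONCLUSIONS AND EXTENSIONS

A sphere centered at the sample mean may miss almost all of the population. What it misses, however, cannot be concentrated in any one half-space disjoint from the sphere, except with small probability. This is all that a linear chance constraint requires.

With one cut, a preassigned center has expected risk at most $1/(N+1)$. Using the sample mean raises the worst case by a factor asymptotic to $\ln N$, and the dimension does not enter. Splitting the sample [5] avoids this factor, at the cost of reserving observations for the center. Our results identify the cost of not splitting. They concern feasibility and do not compare objective values.

Several questions remain.

1. The bounds in Theorem 3.2 differ by $\frac32\ln L+7$. It would be interesting to know whether $\Pr[V>\varepsilon]\le N\alpha^{N-1}$ holds for the sample mean with $p=2$ and $m=1$. This is the pointwise analogue of (3.1).
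2. The logarithm of $N$ in Theorem 3.3 may be removable when $\varepsilon$ is fixed.
3. Theorem 4.2 locates the threshold exactly, but its rate below the threshold is not claimed to be optimal. The constant in Theorem 4.3 is also undetermined.

## APPENDIX

## PROOF OF THEOREM 3.1(c)

Fix $1<p<\infty$ and put $\phi(y)=\|y\|_p^p$. Define

$$F(w,y)=\phi(w+y)-\phi(w)-\nabla\phi(w)\cdot y,$$

$$\Delta(w,y)=\tfrac12\phi(w)+\tfrac12\phi(w+y)-\phi(w+y/2).$$

There is a constant $\kappa\ge1$, depending only on $p$, such that

$$0\le F(w,\pm3y)\le\kappa\,\Delta(w,y) \tag{A.1}$$

in every dimension.

To prove this, note that both sides are sums over coordinates, so it suffices to treat real $w,y$. Both sides are positively homogeneous of degree $p$ and vanish when $y=0$. On the circle $w^2+y^2=1$, the ratio $F(w,\pm3y)/\Delta(w,y)$ is continuous for $y\ne0$, by strict convexity. As $y\to0$ it tends to $36$, because $\phi''$ is continuous and positive near $w=\pm1$. The ratio is therefore bounded.

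Take $c_p=1/(6\kappa)$ and put $\tau=(k-1)/N\le c_p$. Let $\mathcal G$ be a family of two or more exposed sets with anchor $z$, and write $U=U(\mathcal G)$. Fix one member $K\in\mathcal G$, and set

$$w=a_z-d_K,\qquad y_j=a_j-a_z,\qquad Y=\operatorname{conv}\{\pm y_j:j\in U\}.$$

Choose $i\in U$ to maximize $Q=\Delta(w,y_i)$. We show that $i$ is a pivot.

The function $F(w,\cdot)$ is convex. By (A.1), it takes values in $[0,\kappa Q]$ on $3Y$.

For $J\in\mathcal G$, the sets $J\setminus K$ and $K\setminus J$ lie in $U$ and have the same size, which is at most $k-1$. Hence

$$d_K-d_J=\frac1N\Big(\sum_{j\in J\setminus K}y_j-\sum_{j\in K\setminus J}y_j\Big)=2\tau v$$

for some $v\in Y$. Thus, for $y\in Y$,

$$(\pi_J-\pi_K)(a_z+y)=F(w,y+2\tau v)-F(w,y)+C_J,$$

where $C_J$ does not depend on $y$.

The function $f(s)=F(w,y+2sv)$ is convex on $[-1,1]$, with values in $[0,\kappa Q]$. Therefore

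$$\tau\big(f(0)-f(-1)\big)\le f(\tau)-f(0)\le\tau\big(f(1)-f(0)\big).$$

Putting $\eta=\tau\kappa Q\le Q/6$, we conclude that

$$|\pi_J-\pi_K-C_J|\le\eta\quad\text{on }a_z+Y,\quad\text{for every }J\in\mathcal G. \tag{A.2}$$

Now let $I,J\in\mathcal G$ with $i\in I\setminus J$. The set $a_z+Y$ contains $a_z$, every $a_j$ with $j\in U$, and the midpoint of $a_z$ and $a_i$. By (A.2), the left side of (2.6) is at most $4\eta$.

If $\pi_I$ is replaced by $\pi_K$, the right side of (2.3) becomes $Q$. So (2.3) and (A.2) give

$$\pi_I(a_i)>Q-2\eta\ge4\eta.$$

Hence $i$ is a pivot, and Lemma 2.2 completes the proof. ∎

## LIST OF REFERENCES

1. Allen, F. M., and R. N. Braswell, "Chance-Constrained Linear Programming with Distribution-Free Constraints," Technical Report No. 59, Project THEMIS, University of Florida, 1971.

2. Allen, F. M., R. N. Braswell and P. V. Rao, "Distribution-Free Approximations for Chance Constraints," *Operations Research*, 22 [3], 610-621 (1974).

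3. Wilks, S. S., "Determination of Sample Sizes for Setting Tolerance Limits," *Ann. Math. Stat.*, 12, 91-96 (1941).

4. Tukey, J. W., "Non-Parametric Estimation II. Statistically Equivalent Blocks and Tolerance Regions - The Continuous Case," *Ann. Math. Stat.*, 18, 529-539 (1947).

5. Hong, L. J., Z. Huang and H. Lam, "Learning-Based Robust Optimization: Procedures and Statistical Guarantees," *Management Science*, 67 [6], 3447-3467 (2021). Table number as in arXiv:1704.04342.

6. Haussler, D., and E. Welzl, "ε-Nets and Simplex Range Queries," *Discrete and Computational Geometry*, 2, 127-151 (1987).

7. Campi, M. C., and S. Garatti, "The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs," *SIAM Journal on Optimization*, 19 [3], 1211-1230 (2008).

8. Calafiore, G. C., "Foundations and Limits of Risk Guarantees for Scenario Decisions," arXiv:2612.34351 (2026).

9. Shawe-Taylor, J., and N. Cristianini, *Kernel Methods for Pattern Analysis*, Cambridge University Press, 2004.

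10. Liang, R., and R. F. Barber, "Algorithmic Stability Implies Training-Conditional Coverage for Distribution-Free Prediction Methods," arXiv:2311.04295 (2023).

11. Alon, N., S. Hanneke, S. Moran and T. Waknine, "Uniform Convergence at Optimal Rate and Scale," arXiv:2610.24336 (2026).

12. Ben-Tal, A., L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

13. Bertsimas, D., V. Gupta and N. Kallus, "Data-Driven Robust Optimization," *Mathematical Programming*, 167, 235-292 (2018).

14. Efron, B., "The Convex Hull of a Random Set of Points," *Biometrika*, 52, 331-343 (1965).
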